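\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{a4wide}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{String Stability towards Travelling Disturbances:\\ a Speed Limit and its Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of $N+1$ double integrators that must keep constant spacing from exact relative measurements, when information advances by at most one vehicle per time unit. We show that $(L_2,l_2)$ string stability can be achieved against disturbances acting on \emph{every} vehicle, if they travel from the leader to the tail, like a road profile, at an unknown speed in a given interval $[v_0,V]\subset(0,1)$. The controllers are linear, bidirectional and infinite-dimensional, and they depend on $N$. They also reject all superpositions of plane waves with speeds in $[0,V]$, and their gain on other disturbances is polynomial in $N$. For $V\geq1$ no controller, even a nonlinear one, has these last two properties. For $V<1$ we determine the price paid on the other disturbances: at frequencies $N^{-\kappa}\le|\omega|\le1$, for any fixed $0<\kappa<1$, the infimum of the exponents $p$ for which their gain can be $O(|\omega|^{-p})$ is $\pi/(2\arccos\sqrt V)$. The lower bounds follow from a Bode-type integral over disturbance speeds.
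\end{abstract}

\section{Introduction}

In the vehicle chain problem, acceleration-controlled vehicles must hold a constant distance to their neighbors using relative measurements only. String stability \cite{SH} asks that the gain from disturbances to spacing errors stay bounded as the chain gets longer. In the $(L_2,l_2)$ version, energies are summed over time and over vehicles.

Most results on this problem are negative. Bode's integral rules out identical linear predecessor-following controllers \cite{SPH}. Related limitations hold for symmetric bidirectional coupling \cite{SPH,BH,PY} and for heterogeneous linear controllers of limited range \cite{MB}. Asymmetric velocity coupling improves the growth with $N$ \cite{HKA}. The usual remedy is to add absolute information, for instance through a time headway \cite{FS3}.

Farnam and Sarlette \cite{FS1} obtained a positive result without such information. Their asymmetric bidirectional controller is $(L_2,l_2)$ string stable when only a fixed number of leading vehicles is disturbed. They later proved that arbitrary disturbances defeat every homogeneous digital controller, even with nonlinearities, local communication and dependence on $N$ \cite{FS2}. This led them to a picture of two regimes \cite[Remark 3]{FS2}: disturbances at a few known places can be rejected, and disturbances distributed along the chain cannot.

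Many real disturbances are distributed without being arbitrary. A slope, a rough surface or a frozen wind field hits the leader first and then every other vehicle, so that $d_k(t)=w(t-k/v)$ to first order. The profile $w$ is unknown. So is the speed $v$, since absolute velocity is not measured. Besselink and Johansson \cite{BJ} accommodate position-dependent velocity profiles by changing the spacing policy and using a common reference. We keep constant spacing and relative measurements, and we show that the \emph{speed} of a disturbance can replace its location as the property that makes rejection possible. With information moving at speed one, the results are the following.\newline
(i) For every $V<1$, linear controllers achieve string stability towards all superpositions of plane waves with speeds in $[0,V]$, with polynomial gain on all other disturbances. For any prescribed $v_0\in(0,V]$, they are string stable towards $w(t-k/v)$ for all $w\in L_2$ and $v\in[v_0,V]$.\newline
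(ii) For $V\ge1$ the first statement of (i) is impossible, even with nonlinear, time-varying and heterogeneous controllers. With unidirectional or momentum-conserving coupling it is impossible for every $V>0$.\newline
(iii) For $V<1$ the protection has a price. The best growth exponent of the gain on the other disturbances, as the frequency decreases to $N^{-\kappa}$ with $\kappa<1$, is
\begin{equation}\label{pV}
p(V)=\frac{\pi}{2\arccos\sqrt V}\,.
\end{equation}

Our controllers use more resources than the PD law of \cite{FS1}. They relay signals between neighbors, have infinite order, and depend on $N$ and on the vehicle index. The latency per hop is fixed, however, and by (ii) these resources do not suffice against arbitrary disturbances. We assume exact measurements and an exact model. Below the frequency $N^{-\kappa}$ we prove a polynomial bound, but do not identify its best exponent.

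Several ingredients are borrowed. Letting the rear of the chain set the common motion is the mechanism behind \cite{FS1}. Lemma 1 is a Youla-type construction with the cone causality of \cite{BV}. The lower bound applies the Poisson formula, as \cite{MB} does, but over speeds instead of frequencies. The cutoffs built from many convolutions are classical \cite{Ho}.

Section \ref{s2} describes the model. Section \ref{s3} contains the analysis and the main result, Theorem 6. Section \ref{s4} illustrates the trade-off.

\section{Model description}\label{s2}

\subsection{String stability, general}

Vehicle $k=0,\dots,N$ has position $x_k$, after subtracting its desired offset. The spacing errors are $e_k=x_{k-1}-x_k$, and $\|e\|_2^2=\sum_{k=1}^N\int|e_k|^2dt$. A \emph{disturbance field} is a real square-integrable family $d=(d_k(t))_{k\in\mathbb Z}$, of which the chain feels $d_0,\dots,d_N$. We decompose it into plane waves by the unitary Fourier transform,
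$$d_k(t)=\frac1{2\pi}\int_{\mathbb R}\int_{-\pi}^{\pi}\hat d(\omega,\theta)\,e^{i(\omega t-\theta k)}\,d\theta\,d\omega .$$
The wave $(\omega,\theta)$ moves towards the tail at speed $\omega/\theta$. The waves of speed at most $V$ form the set
$$\Sigma_V=\{(v\theta,\theta):\ 0\le v\le V,\ |\theta|\le\pi\}.$$
A positive function $W_N(\omega,\theta)$ is a \emph{gain bound} for the controlled chain if $\|e\|_2\le\|W_N\hat d\|_{L_2}$ for every field that vanishes before the initial time, the chain starting at rest with $x=0$. This makes sense for nonlinear controllers too. A constant gain bound independent of $N$ is the usual finite-gain $(L_2,l_2)$ string stability.

\medskip\noindent\textbf{Definition:} \emph{A family of controlled chains is \textbf{string stable up to speed $V$} if it has gain bounds with $W_N\le\gamma$ on $\Sigma_V$ and $W_N\le\gamma N^q$ everywhere, for some $\gamma,q\geq0$ independent of $N$. Given $0<\kappa<1$, it has \textbf{price} $p\geq0$ if moreover $W_N\le\gamma\max(1,|\omega|^{-p})$ for $|\omega|\ge N^{-\kappa}$.}

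\medskip The polynomial bound excludes designs that protect $\Sigma_V$ by becoming exponentially sensitive to other inputs.

Throughout, $C$ and $c$ denote positive constants independent of $N,k,\omega,\theta$, and $\asymp$ means equality up to such factors. A quantity is \emph{negligible} if it is uniformly $O(N^{-m})$ for every $m$.

\subsection{Vehicle chain}

The dynamics are $\ddot x_k=u_k+d_k$. The time unit is the latency of one hop, so gap $j$ can influence vehicle $k$ after the delay
$$\tau_{kj}=\max(|k-j|,\,|k-j+1|)\ \ge1 .$$
A controller is \emph{admissible} if it produces locally integrable inputs and satisfies:
\begin{itemize}
\item[(A1)] $u_k(t)$ is a deterministic function of $N$, $k$, $t$ and of the signals $e_1,\dots,e_N$;
\item[(A2)] it depends on $e_j$ only through its values up to time $t-\tau_{kj}$.
\end{itemize}
This allows relative velocities, arbitrary memory and arbitrary messages between neighbors. It is a continuous-time version of the finite propagation speed in \cite{FS2}. The closed loop is solved uniquely on successive unit intervals. We will use the triangle inequality in the form
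\begin{equation}\label{tri}
\tau_{kl}+\tau_{mj}\ge\tau_{kj}\qquad\text{for } m\in\{l-1,l\}.
\end{equation}

\subsection{A family of linear controllers}

A \emph{row} is a map $H_k:d\mapsto\sum_jH_{kj}(s)d_j$ with real transfer functions $H_{kj}$. Its \emph{symbol} is $\hat H_k(\omega,\theta)=\sum_jH_{kj}(i\omega)e^{-i\theta j}$. The row is \emph{feasible for vehicle $k$} if
$$H_{kj}=0\ \text{ for } j\notin[0,N],\qquad e^{s|k-j|}H_{kj}\in H_\infty,\qquad \sum_jH_{kj}=1 .$$

\noindent\textbf{Lemma 1:} \emph{Let $H_k$ be feasible for $k$, for $0\le k\le N$, and let $R=(3s+1)/(s+1)^3$. There is an admissible linear time-invariant (LTI) controller for which}
\begin{equation}\label{cl}
e_k=\frac{s+3}{(s+1)^3}\,(d_{k-1}-d_k)+R\,\Big(\frac{1-e^{-sN}}{s}\Big)^2\,(H_{k-1}-H_k)\,d .
\end{equation}

\noindent\emph{Proof:} Put $\Phi=(1-e^{-sN})^2$ and $\tilde H_kd=\Phi H_kd+(1-\Phi)d_0$. This row is feasible, because $1-\Phi$ contains a delay $N$. We implement
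$$u_k=R\,(\tilde H_kd-d_k)=R\sum_j\tilde H_{kj}\,(d_j-d_k).$$
Up to sign, $d_j-d_k$ is the sum of the differences $d'_l=d_{l-1}-d_l$ over the gaps $l$ between $j$ and $k$, and these gaps have $\tau_{kl}\le|k-j|$. Hence $u_k=\sum_lQ_{kl}\,Rd'_l$ with $e^{s\tau_{kl}}Q_{kl}\in H_\infty$. The signal
$$Rd'_l=s^2R\,e_l-R\,(u_{l-1}-u_l)$$
is computed locally by proper stable filters. By \eqref{tri} and induction over unit intervals, the resulting feedback is admissible. Finally $s^2x_k=(1-R)d_k+R\tilde H_kd$, which gives \eqref{cl}. \hfill$\square$

\medskip It remains to find feasible rows whose outputs nearly agree on slow waves.

\section{Proof of string stability towards travelling disturbances}\label{s3}

In the first two subsections we fix $0<V<1$, $p>p(V)$ and $0<\kappa<\kappa_1<\kappa_2<1$, and take $N$ large. We set
$$\ell=N^{\kappa_1},\qquad\sigma=N^{-\kappa_2},\qquad A=p+3,\qquad \beta=\frac{1-V}{24},$$
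and fix an integer $M\ge2$ with $M(\kappa_2-\kappa_1)\ge A$, so that $(\sigma\ell)^M\le N^{-A}$.

The design has two parts. Short waves are cancelled locally. For long waves, all vehicles instead predict one common quantity, an average of the current disturbances near the tail.

\subsection{Analysis I: cancelling short waves}

We need a forward-looking filter (sign $+$) for the rear of the chain, and a backward-looking one (sign $-$) for the front. The variable $\zeta$ stands for one delayed hop.

\medskip\noindent\textbf{Lemma 2:} \emph{There are functions $F_\pm(s,\zeta)$, analytic for $\re s>0$, $|\zeta|<1$ and real for real arguments, with $F_\pm(s,e^{-s})=1$ and $|F_\pm|\le C(1+1/|s|)^{p-1}$, and a constant $\delta_1\in(0,1)$, such that the following holds. For $s=\sigma+i\omega$, $\zeta=e^{-s\pm i\theta}$ and $\rho=|s|+|\theta|$,}
\begin{align}
|F_\pm|&\le C\,(|s|/\rho)^M\,(1+1/\rho)^{p-1}&&\text{for all }(\omega,\theta),\label{F1}\\
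|F_\pm|&\le C\,(|s|/\rho)^M\,\min(1,\rho)&&\text{on }\Sigma_V\cap\{|\theta|\ge\sigma/\delta_1\}.\label{F2}
\end{align}

\noindent\emph{Proof:} Let $\mathbb H$ be the closed right half-plane together with $\infty$, and put $Y_V=\sqrt{1/V-1}$. Under the map $\nu(\eta)=1/(1-\eta^2)$, the preimages in $\mathbb H$ of $[0,V]$ and $[-V,0]$ are
$$\mathcal K_+=\{iy:|y|\ge Y_V\}\cup\{\infty\},\qquad\mathcal K_-=[\sqrt{1+1/V},\infty].$$
For $0<Y<Y_V$ and $\epsilon>0$ define
$$h_+(\eta)=\frac{2p}\pi\arctan\frac{Y}{\eta+\epsilon},\qquad h_-(\eta)=\frac{2p}\pi\arccos\frac{\sqrt V\,\eta}{1+\epsilon\eta}.$$
Both arguments range over compact discs in the closed right half-plane that meet the imaginary axis only at $0$. Thus $h_\pm$ is bounded, $h_\pm^2$ is analytic, and $|\re h_\pm|$ is continuous on $\mathbb H$ and at most $p$. (The function $h_-$ only changes sign across its cut.)

We choose the parameters so that
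\begin{equation}\label{hK}
h_\pm(1)>1+\max_{\mathcal K_\pm}|\re h_\pm| .
\end{equation}
Since $\arctan Y_V=\arccos\sqrt V$ and $p>p(V)$, we can fix $Y$ with $\frac{2p}\pi\arctan Y>1$. As $\epsilon\to0$, $\re h_+\to0$ uniformly on $\mathcal K_+$, because $\arctan$ is imaginary on $i(-1,1)$. For small $\epsilon$ the argument of $\arccos$ is at least $1$ on $\mathcal K_-$, so $\re h_-=0$ there, while $h_-(1)\ge p/p(V)>1$. This gives \eqref{hK}.

Let $a=\sqrt{1-\zeta}$ and $b=\sqrt{1-e^{-s}}$. The numbers $a$, $b$, $\sqrt s$ have arguments in $(-\pi/4,\pi/4)$, so $\eta=a/b$ has positive real part. Define
$$L=2\log\Big(2+\frac1{a+\sqrt s}\Big),\qquad F_\pm=\Big(\frac{2b}{a+b}\Big)^{2M}\,\frac{\cosh\big(L\,h_\pm(\eta)\big)}{\cosh\big(L\,h_\pm(1)\big)} .$$
We have $\re L\ge2\log2$, $|\operatorname{Im}L|\le\pi/2$, and $e^{\re L}\asymp X:=1+1/(|1-\zeta|+|s|)$. The inequalities $\sinh|\re z|\le|\cosh z|\le e^{|\re z|}$ show that the denominator does not vanish and that
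\begin{equation}\label{FX}
|F_\pm|\le C\,\Big|\frac b{a+b}\Big|^{2M}X^{|\re h_\pm(\eta)|-h_\pm(1)} .
\end{equation}
As $\cosh$ is even, $F_\pm$ is analytic. It equals $1$ when $a=b$. The exponent of $X$ is at most $p-1$, and $|a+b|^2\ge|a|^2+|b|^2$, which proves the global bound.

Now take $\zeta=e^{-s\pm i\theta}$. From $|b|^2\le|s|$ we get $X\asymp1+1/\rho$. Also $|a+b|^2\ge|a^2-b^2|\ge c|\theta|$, so $|b/(a+b)|^2\le C|s|/\rho$. This proves \eqref{F1}, and also \eqref{F2} for $|\theta|\ge\delta_1$. If $\omega=v\theta$ with $0\le v\le V$ and $\sigma/\delta_1\le|\theta|\le\delta_1$, then
$$\nu(\eta)=\frac{e^s-1}{e^{\pm i\theta}-1}=\pm v+O(\delta_1).$$
By compactness of $\mathbb H$, a small $\delta_1$ forces $\eta$ into any prescribed neighborhood of $\mathcal K_\pm$. By \eqref{hK} the exponent in \eqref{FX} is then at most $-1$, which proves \eqref{F2}. \hfill$\square$

\medskip Expand $F_\pm(s+\sigma,\zeta)=\sum_{n\geq0} f^\pm_n(s)\zeta^n$. Cauchy's estimate gives $\|f_n^\pm\|_\infty\le C\sigma^{1-p}$. Define the filters
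\begin{equation}\label{trunc}
(\mathcal F^\pm d)_k=d_k+\sum_{1\le n\le\beta N}f_n^\pm(s)\,e^{-n(s+\sigma)}\,(d_{k\mp n}-d_k).
\end{equation}
Their rows sum to one, and they use a vehicle at distance $n$ with delay at least $n$. Without truncation, they would multiply the wave $(\omega,\theta)$ by $F_\pm(\sigma+i\omega,e^{-\sigma-i\omega\pm i\theta})$, which we abbreviate to $F_\pm$ from now on. The truncation error is $O(\sigma^{-p}e^{-\sigma\beta N})$, hence negligible.

\subsection{Analysis II: agreeing on long waves}

A wave of known speed is predicted by reading it earlier and further ahead. For an unknown speed, we interpolate these exact predictors in the speed variable. This keeps the data almost within the domain of dependence, and it controls the predictor on all of $\Sigma_V$. Both features are needed to reach every $V<1$. Put $V'=1-12\beta$ and $\delta=\beta/2$, so that $V+2\delta\le V'$.

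\medskip\noindent\textbf{Lemma 3:} \emph{Fix $K>0$. For $\ell\le T\le2N$ there is a real filter
$$(\Pi_Td)_k(t)=\sum_{-V'T\le j\le\delta T}\ \int_T^{2T}\pi_j(r)\,d_{k+j}(t-r)\,dr$$
with continuous $\pi_j$, whose multiplier $\hat\Pi_T(\omega,\theta)$ satisfies, uniformly in $T$:
\newline (a) $|\hat\Pi_T|\le N^C$ everywhere, and $\hat\Pi_T$ is negligible for $|\omega|\ge N^{-\kappa}$;
\newline (b) $|\hat\Pi_T|\le N$ on $\Sigma_V$;
\newline (c) $|\hat\Pi_T-1|\le CN^{-A}$ on $\Sigma_V\cap\{|\theta|\le K\log N/T\}$.}

\medskip\noindent\emph{Proof:} We first work with $T=1$ and a continuous space variable. Let $n=\lceil C_1\log N\rceil$ with $C_1=\max(4eK,2A)$, let $\alpha=1+\delta$, and let $v_1,\dots,v_n$ be the Chebyshev nodes of $[0,V]$. Interpolate $v\mapsto e^{i\alpha\theta v}$ at these nodes, evaluate the interpolating polynomial at $v=\omega/\theta$, and multiply by $e^{-i\alpha\omega}$. By Newton's formula and the Hermite--Genocchi formula for divided differences \cite{dB}, the result is
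$$I(\omega,\theta)=e^{-i\alpha\omega}\sum_{m=0}^{n-1}\frac1{m!}\prod_{l=1}^m\big(i\alpha(\omega-v_l\theta)\big)\int e^{i\alpha\theta v}\mu_m(dv),$$
where the $\mu_m$ are probability measures on $[0,V]$. So $I$ is the multiplier of a real distribution supported at delay $r=\alpha$ and offsets $j\in[-\alpha V,0]$. For $\omega=v\theta$ with $v\in[0,V]$,
\begin{equation}\label{interp}
|I|\le 1+\tfrac2\pi\log n,\qquad|I-1|\le(2|\theta|)^n/n!\,.
\end{equation}
The first bound is the Lebesgue constant of the Chebyshev nodes \cite{Ri}. The second is the Hermite--Genocchi bound on the remainder.

To smooth $I$, put $\Omega=8n/\delta$. Let $J$ be the convolution of the indicator of $[-\Omega,\Omega]$ with the probability density in $u$ proportional to $(\sin y/y)^{2n}$, where $y=4u/\Omega$. Then $0\le J\le1$, and $J$ is the Fourier transform of a real function supported in $[-\delta,\delta]$. Since $\int(\sin y/y)^{2n}dy\ge c/\sqrt n$, the density has mass at most $Cy_0^{1-2n}$ on $|y|\ge y_0\geq2$. Hence
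$$1-J(u)\le C4^{-n}\ \text{ for }|u|\le\Omega/2,\qquad J(u)\le C(|u|/\Omega)^{1-2n}\ \text{ for }|u|\ge2\Omega .$$
Set $P=I(\omega,\theta)J(\omega)J(\theta)$ and $X=\max(2,|\omega|/\Omega,|\theta|/\Omega)$. The explicit sum gives $|I|\le e^{4\Omega}X^{n-1}$, so
\begin{equation}\label{Pdec}
|P|\le C4^ne^{4\Omega}X^{-n}\le N^CX^{-n}.
\end{equation}
The kernel of $P$ is therefore continuous. It is supported in $1\le r\le1+2\delta$, $-V'\le j\le\delta$.

Dilate this kernel by $T$, preserving its integral, and sample it at integer offsets. By Poisson summation the multiplier is $\hat\Pi_T=\sum_{m\in\mathbb Z}P(T\omega,T(\theta+2\pi m))$. By \eqref{Pdec} and $T\ge N^{\kappa_1}$, the terms with $m\ne0$ have a negligible sum. The term $m=0$ is also negligible when $|\omega|\ge N^{-\kappa}$, since then $T|\omega|\ge N^{\kappa_1-\kappa}$. This proves (a). Parts (b) and (c) follow from \eqref{interp} and the bounds on $J$, because $(2K\log N)^n/n!\le2^{-n}\le N^{-A}$ and $K\log N\le\Omega/2$. \hfill$\square$

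\medskip Let $k_*=\lfloor(1-4\beta)N\rfloor$. We call $k$ a \emph{front} vehicle if $k\le k_*$ and a \emph{rear} vehicle if $k\ge k_*-\beta N$. The two groups overlap.

\medskip\noindent\textbf{Lemma 4:} \emph{There are feasible rows $H_k^-$ for the front vehicles and $H_k^+$ for the rear vehicles, with symbols bounded by $N^C$, such that
\begin{equation}\label{rows}
\hat H_k^\pm=e^{-i\theta k}\,m_\pm+m_0+O(N^{-3})\qquad\text{on }\ \Sigma_V\cup\{|\omega|\ge N^{-\kappa}\}.
\end{equation}
Here $m_\pm(\omega,\theta)$ and $m_0(\omega,\theta)$ do not depend on $k$. The quantities
$$Q_\pm=\min(\omega^{-2},N^2)\,(|\theta|+1/N)\,|m_\pm|$$
are at most $C$ on $\Sigma_V$, and at most $C(1+1/|\omega|)^p$ for $|\omega|\ge N^{-\kappa}$.}

\medskip\noindent\emph{Proof:} \emph{Averaging windows.} Let $n'=\lceil(A+1)\log N\rceil$. Let $\varphi_0$ be the density of $1$ plus a sum of $n'$ independent variables uniform on $[0,\beta/(3n')]$. Its Fourier transform is bounded by $(6n'/(\beta|\theta|))^{n'}$. Fix distinct $\lambda_1,\dots,\lambda_M\in[1,1+\beta/3]$, and solve the Vandermonde system $\sum_lc_l=1$, $\sum_lc_l\lambda_l^m=0$ for $0<m<M$. Then
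$$\varphi(x)=\sum_lc_l\lambda_l^{-1}\varphi_0(x/\lambda_l)$$
is supported in $[1,1+\beta]$, has bounded $L_1$ norm and integral one, and its moments of orders $1,\dots,M-1$ vanish.

For real $D$ with $|D|\ge\ell$, let $\varphi_{k,D}$ be the sequence $j\mapsto\varphi((j-k)/D)$, normalized to have sum one. Write $\hat\psi(\theta)=\sum_j\psi(j)e^{-i\theta j}$ for any sequence $\psi$. In the Poisson summation formula the aliased terms are again negligible, so
\begin{equation}\label{win}
\begin{gathered}
|\hat\varphi_{k,D}|\le C,\qquad|1-\hat\varphi_{0,D}|\le C|D\theta|^M+CN^{-A},\\
|\hat\varphi_{k,D}|\le CN^{-A-1}\quad\text{for }\ C\log N/|D|\le|\theta|\le\pi .
\end{gathered}
\end{equation}
The common reference is $\varphi_*=\varphi_{k_*,\beta N}$. It is supported in $[x_*,x_*+\beta^2N]$, where $x_*=k_*+\beta N$.

\emph{Decomposition of the reference.} Each vehicle writes $\varphi_*$ as a telescoping sum of $O(\log N)$ pieces $\psi$, and predicts each piece at its own horizon $T$. We denote by $\Pi_T\psi$ the row $d\mapsto\sum_j\psi(j)(\Pi_Td)_j$, whose symbol is $\hat\Pi_T\hat\psi$. If $\psi$ is supported in $[j_0,j_1]$, this row has the support and delays required for vehicle $k$ as soon as
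\begin{equation}\label{geom}
[\,j_0-V'T,\ j_1+\delta T\,]\subset[0,N]\cap[k-T,k+T].
\end{equation}

For a front vehicle, choose $\ell=D_0<\dots<D_S=x_*-k$ with $D_{l+1}\le(1+\beta)D_l$ and $S=O(\log N)$. Note that $\beta N\le D_S\le N$. The pieces, with their scales $D$, are
$$\varphi_{k,\ell}\ \ (D=\ell),\qquad\varphi_{k,D_{l+1}}-\varphi_{k,D_l}\ \ (D=D_l),\qquad\varphi_*-\varphi_{k,D_S}\ \ (D=D_S).$$
Each is supported in $[k+D,k+(1+3\beta)D]$ and below $(1-2\beta)N$. Take $T=(1+4\beta)D$. Then $V'T\le D$ and $\delta T\le\beta D$, which gives \eqref{geom}.

For a rear vehicle, use instead the windows $\varphi_{k,-D_l}$ and stop at $D_S=\beta N$. Each piece is then supported in $[k-4D,k+3D]$ and below $N-D$. Take $T=D/(3\beta)$. Then $4D+V'T=T\le N/3\le k$ and $\delta T=D/6$, which again gives \eqref{geom}.

In both cases, every window occurring in $\psi$ has scale at least $cT$. By \eqref{win} we can fix $K$ such that $|\hat\psi|\le CN^{-A-1}$ for $|\theta|\ge K\log N/T$. Lemma 3(b),(c) then gives
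\begin{equation}\label{pred}
\hat\Pi_T\hat\psi=\hat\psi+O(N^{-A})\qquad\text{on all of }\Sigma_V.
\end{equation}

\emph{The rows.} The predictions of the first pieces $\varphi_{k,\mp\ell}$ are the rows of a translation-invariant filter $\mathcal E^\pm$. Define
$$H_k^\pm d=\big(\mathcal F^\pm(1-\mathcal E^\pm)d\big)_k+\sum_\psi(\Pi_T\psi)\,d ,$$
where the sum includes the first piece. All other pieces have sum zero, so the row sums to one. The delay condition is preserved by composition. The filter $\mathcal F^-(1-\mathcal E^-)$ uses offsets in $[0,\beta N+C\ell]$, and $\mathcal F^+(1-\mathcal E^+)$ uses offsets in $[-\beta N-C\ell,0]$. Hence the rows are feasible. Their symbols are at most $N^C$ by Lemmas 2 and 3(a).

For $|\omega|\ge N^{-\kappa}$ all predictors are negligible, so \eqref{rows} holds with $m_\pm=F_\pm$ and $m_0=0$. On the rest of $\Sigma_V$ we use \eqref{pred} and $|F_\pm|\le CN^{p-1}$. This gives \eqref{rows} with
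$$m_\pm=F_\pm\cdot(1-\hat\varphi_{0,\mp\ell}),\qquad m_0=\hat\varphi_* .$$

\emph{The bounds.} Note that $|\theta|+1/N\le\rho$. If $|\omega|\ge N^{-\kappa}$, then $|\sigma+i\omega|\le2|\omega|$, and \eqref{F1} gives
$$Q_\pm\le C\rho^{-1}(1+1/\rho)^{p-1}\le C(1+1/|\omega|)^p .$$
On $\Sigma_V$ with $|\omega|\ge\sigma/\delta_1$ we have $|\theta|\ge|\omega|$, and \eqref{F2} gives $Q_\pm\le C\rho^{-1}\min(1,\rho)\le C$. On $\Sigma_V$ with $|\omega|<\sigma/\delta_1$, \eqref{F1} and \eqref{win} give
$$|m_\pm|\le CN^{p-1}(\sigma/\rho)^M\big((\ell\rho)^M+N^{-A}\big)\le CN^{p-1-A}=CN^{-4},$$
so $Q_\pm\le C$ there too. \hfill$\square$

\subsection{Analysis III: a Bode integral over speeds}

We now consider arbitrary admissible controllers having a gain bound. For $d=0$ the bound forces $e=0$, so all vehicles apply the same input $u^0(t)$. We use the following locality property.
\begin{itemize}
\item[(P)] If $d_{j-1}(t)=d_j(t)$ for all $1\le j\le N$ and $t\le t_1-\tau_{kj}$, then $u_k=u^0$ up to time $t_1$.
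\end{itemize}
It follows by induction on $t_1$ in unit steps. By \eqref{tri}, the hypothesis for $(k,t_1)$ implies the hypothesis for $(l-1,t_1-\tau_{kl})$ and $(l,t_1-\tau_{kl})$. Thus $e_l=0$ up to time $t_1-\tau_{kl}$ for every $l$, and vehicle $k$ receives the same data as for $d=0$.

\medskip\noindent\textbf{Lemma 5:} \emph{Let $0<\kappa<1$ and let $g$ be continuous on $[0,1]$. Suppose that admissible controllers have gain bounds with $W_N\le CN^q$ everywhere, and with $W_N(\omega,\theta)\le CN^{g(\omega/\theta)}$ whenever $|\omega|\ge N^{-\kappa}$ and $0<\omega/\theta<1$. Then}
\begin{equation}\label{bode}
\bar g:=\int_0^1\frac{g(v)\,dv}{\pi\sqrt{v(1-v)}}\ \ge\ \kappa .
\end{equation}

\noindent\emph{Proof:} We superpose waves so that the last vehicle sees a perfectly uniform disturbance. Take a small $\epsilon>0$, with $3\epsilon<\kappa$ and $\kappa+2\epsilon<1$, and set
$$\lambda=N^{-\kappa+2\epsilon},\qquad B=N^{4\epsilon}/\lambda=o(N).$$
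Shift time so that the chain starts at $t=-2B$.

\emph{The disturbance.} Put $v_y=1/(1+y^2)$. The map $y\mapsto v_y$ carries the measure $dy/(\pi(1+y^2))$ to the measure in \eqref{bode}. Let $f$ be analytic for $\re\eta>0$ and real for $\eta>0$, with real part equal to the Poisson extension of the even function $\bar g-g(v_y)$. Then $f(1)=0$. The function
$$Z(\eta)=N^{f(\eta)}\exp\big(2-\sqrt\eta-1/\sqrt\eta\,\big)$$
is bounded and analytic, with $Z(1)=1$. Its boundary values satisfy $|Z(iy)|\le e^2N^{\bar g-g(v_y)}$, and they are negligible unless $N^{-\epsilon}\le|y|\le N^\epsilon$. Define the real function
$$U(t,j)=\int_{\mathbb R}Z(iy)\,\exp\Big(\frac{\lambda(t+j)}{iy}-\lambda\,iy\,j\Big)\frac{dy}{\pi(1+y^2)} .$$
If $j\ge0$ and $t+j\le0$, then $\exp(\lambda(t+j)/\eta-\lambda\eta j)$ is bounded and analytic for $\re\eta>0$. Poisson's formula at $\eta=1$ gives
\begin{equation}\label{cone}
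U(t,j)=e^{\lambda t}\qquad\text{for }0\le j\le-t .
\end{equation}
Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. The disturbance is
$$d_k(t)=\chi(t/B)\;\chi\big((N-k)/(2B)\big)\;U(t,N-k).$$

\emph{Its effect.} By \eqref{cone}, property (P) applies to vehicle $N$ with $t_1=0$. It also applies to $k_0=N-\lceil7B\rceil$, because $d_k=0$ for $k\le N-4B$. Both vehicles therefore apply $u^0$, and for $-1/\lambda\le t\le0$,
$$x_N(t)-x_{k_0}(t)=\int_{-2B}^t(t-r)\,\chi(r/B)\,e^{\lambda r}dr\ge c\lambda^{-2}.$$
This displacement is shared among $\lceil7B\rceil$ gaps. Cauchy--Schwarz gives $\|e\|_2\ge c\lambda^{-5/2}B^{-1/2}$.

\emph{Its weighted norm.} The field is an average over $y$ of $Z(iy)$ times a wave packet of norm $O(B)$, centered at
$$\omega_y=-\lambda/y,\qquad\theta_y=-\lambda(y+1/y),\qquad\omega_y/\theta_y=v_y .$$
Since $\chi$ is smooth, the spectrum of the packet has negligible norm outside the box of radius $N^\epsilon/B=\lambda N^{-3\epsilon}$ around this center. Let $N^{-\epsilon}\le|y|\le N^\epsilon$, with $N$ large. Then $2\lambda\le|\theta_y|\le1$, and $v_y$ is at distance at least $N^{-2\epsilon}/2$ from $0$ and $1$. Throughout the box we thus have $|\omega|\ge N^{-\kappa}$ and $\omega/\theta=v_y+O(N^{-3\epsilon})\in(0,1)$. By uniform continuity of $g$, $W_N\le CN^{g(v_y)+\epsilon}$ there. The remaining contributions stay negligible after multiplication by $N^q$. Minkowski's inequality gives $\|W_N\hat d\|_{L_2}\le CBN^{\bar g+\epsilon}$.

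Comparing the two estimates, $N^{\kappa-8\epsilon}=\lambda^{-5/2}B^{-3/2}\le CN^{\bar g+\epsilon}$. Let $N\to\infty$ and then $\epsilon\to0$. \hfill$\square$

\medskip With $g$ constant and $\kappa\to1$, Lemma 5 shows that the ordinary $(L_2,l_2)$ gain is never $O(N^q)$ with $q<1$. This recovers the exponent of \cite{FS2} in our model, without assuming homogeneous controllers. For general $g$ it is a waterbed law: growth removed at some speeds must reappear at others.

\subsection{Analysis IV: the speed limit and the price}

\noindent\textbf{Theorem 6:} \emph{Let $V>0$ and $0<\kappa<1$.
\newline (a) Admissible controllers can be string stable up to speed $V$ if and only if $V<1$.
\newline (b) For $V<1$, every price $p>p(V)$ is achieved by LTI controllers. No admissible controllers that are string stable up to speed $V$ have a price $p<p(V)$, or an overall exponent $q<p(V)$.
\newline (c) For the LTI controllers in (b) and every $v_0\in(0,V]$, there is $\gamma$ independent of $N$ with the following property. If $d_k(t)=w(t-k/v)$, with any $w\in L_2$ and any $v\in[v_0,V]$, then}
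$$\max_k\|e_k\|_{L_2}\le\gamma\|w\|_{L_2},\qquad\text{and hence}\qquad\|e\|_2^2\le\gamma^2\sum_{k=0}^N\|d_k\|_{L_2}^2 .$$

\noindent\emph{Proof:} \emph{Lower bounds.} If $V\ge1$, Lemma 5 applies with $g=0$ and gives a contradiction. Let $V<1$, and suppose that $W_N\le\gamma$ on $\Sigma_V$ and $W_N\le\gamma N^r$ for $|\omega|\ge N^{-\kappa}$, with $r\ge0$. Apply Lemma 5 to continuous functions decreasing to $r\,\mathbf 1_{[V,1]}$. Since
$$\int_V^1\frac{dv}{\pi\sqrt{v(1-v)}}=\frac2\pi\arccos\sqrt V=\frac1{p(V)},$$
we obtain $r\ge\kappa\,p(V)$. A price $p$ allows $r=\kappa p$, so $p\ge p(V)$. The choice $r=q$ is allowed for every $\kappa<1$, so $q\ge p(V)$.

\emph{Construction.} Let $V<1$ and $p>p(V)$. For the finitely many $N$ that are too small for Lemma 4, take $H_kd=d_k$; the gain of \eqref{cl} is then finite. For the other $N$, let $\chi_k^+$ increase linearly from $0$ at $k_*-\beta N$ to $1$ at $k_*$, and be constant outside this interval. Put $\chi_k^-=1-\chi^+_k$ and apply Lemma 1 to the feasible rows
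$$H_k=\chi_k^+H_k^++\chi_k^-H_k^- .$$
Let $G_k(\omega,\theta)$ be the symbol of the row $d\mapsto e_k$. By Cauchy--Schwarz in $\theta$, symbols bounded by $\Lambda$ for each $k$ define an operator $d\mapsto e$ of norm at most $\sqrt N\Lambda$. In particular the overall gain is at most $N^C$.

The first term of \eqref{cl} has bounded symbol and bounded operator norm. The scalar factor in the second term is at most $C\min(\omega^{-2},N^2)$. On $\Sigma_V\cup\{|\omega|\ge N^{-\kappa}\}$ the common term $m_0$ of \eqref{rows} cancels, leaving
$$\hat H_{k-1}-\hat H_k=\sum_\pm e^{-i\theta k}\,m_\pm\Big[\chi^\pm_{k-1}(e^{i\theta}-1)+(\chi_{k-1}^\pm-\chi_k^\pm)\Big]+O(N^{-3}).$$
The remainder contributes $O(1/N)$ to $G_k$, hence $O(N^{-1/2})$ to the operator norm. Since $|\chi^\pm_{k-1}-\chi^\pm_k|\le C/N$, each of the four main terms contributes a Fourier multiplier bounded by $CQ_\pm$, followed by multiplication with a bounded sequence in $k$.

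Split $\hat d$ into its restrictions to $\Sigma_V$, to $\{|\omega|\ge N^{-\kappa}\}\setminus\Sigma_V$, and to the remaining set. Parseval's identity and Lemma 4 give a gain bound equal to $\gamma$, $\gamma\max(1,|\omega|^{-p})$ and $\gamma N^q$ on these three sets. This completes (a) and (b).

The same formula gives the pointwise bounds $|G_k|\le C$ on $\Sigma_V$ and $|G_k|\le C(1+1/|\omega|)^p$ for $|\omega|\ge N^{-\kappa}$. In (c), the transfer function from $w$ to $e_k$ is $G_k(\omega,\omega/v)$, with the second argument taken modulo $2\pi$. For $|\omega|\le\pi v_0$ this point lies in $\Sigma_V$. For $|\omega|>\pi v_0$ the second bound applies once $N$ is large, and the finitely many other $N$ only affect the constant. This proves (c). \hfill$\square$

\medskip As in \cite{FS1}, it matters that the coupling is bidirectional and asymmetric. Purely forward-looking control leaves the leader unactuated, and purely backward-looking control does the same to the last vehicle. Symmetric coupling of mechanical type conserves momentum.

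\medskip\noindent\textbf{Proposition 7:} \emph{Admissible controllers with $u_0\equiv0$, or $u_N\equiv0$, or $\sum_ku_k\equiv0$, are not string stable up to any speed $V>0$.}

\medskip\noindent\emph{Proof:} Suppose they are. In each case $u^0=0$. Let $k_1=N$ in the second case and $k_1=0$ otherwise. With $\lambda=N^{-1/2}$, $B=N^{3/5}$, $v=V/2$ and $\chi$ as in Lemma 5, apply
$$d_k(t)=\chi(t/B)\,\chi\big((k-k_1)/B\big)\cos\big(\lambda(vt-k+k_1)\big).$$
Its spectrum is negligible outside $\Sigma_V$, so $\|e\|_2\le CB=CN^{0.6}$. By (P), vehicles with $|k-k_1|\ge6B$ do not move before time $B$. Until then, $|x_k(t)|^2\le CB\sum_j|e_j(t)|^2$ for every $k$.

In the first two cases $\ddot x_{k_1}=\cos(\lambda vt)$ on $[0,1/\lambda]$. By rescaling, the $L_2$ norm of $x_{k_1}$ on this interval is at least $c\lambda^{-5/2}$. Hence $\|e\|_2\ge cN^{0.95}$, a contradiction.

In the third case, summation by parts gives $|\sum_{k\ge0}\chi(k/B)e^{-i\lambda k}|\asymp1/\lambda$. On $[0,1/\lambda]$, the sum $\sum_k\ddot x_k$ is thus a sinusoid of frequency $\lambda v$ and amplitude at least $c/\lambda$. Only $O(B)$ vehicles move, so $\|e\|_2\ge c\lambda^{-7/2}B^{-3/2}=cN^{0.85}$, again a contradiction. \hfill$\square$

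\section{Illustration}\label{s4}

The table evaluates \eqref{pV}; we report no simulations.
\begin{center}
\begin{tabular}{c|ccccccc}
$V$ & $\to0$ & $0.01$ & $0.1$ & $1/4$ & $1/2$ & $3/4$ & $\to1$\\ \hline
$p(V)$ & $1$ & $1.07$ & $1.26$ & $3/2$ & $2$ & $3$ & $\infty$
\end{tabular}
\end{center}
For a road profile, $V$ is the latency of one hop divided by the shortest time between the passages of two consecutive vehicles. Vehicles passing at least one second apart, with a latency of $0.1$ seconds, have $V=0.1$. String stability towards the road then raises the unavoidable exponent on other disturbances from $1$ to about $1.26$. The constants in our construction are large, and we have not tried to optimize them.

\section{Conclusion}

With constant spacing, exact relative measurements and a fixed communication latency, string stability is achievable against disturbances that act on all vehicles, if they move towards the tail more slowly than information does. Among designs with polynomial overall gain, the speed limit is sharp. The resulting loss on other disturbances has the exact exponent $\pi/(2\arccos\sqrt V)$ above the frequency $N^{-\kappa}$, and nonlinear control does not improve it.

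Three questions remain open. We have shown that the best overall exponent $q$ is finite and at least $p(V)$, but have not determined it. The lower bounds use superpositions of speeds, so a nonlinear controller that identifies the speed of a single profile might pay less. Finally, we do not know how much of the positive result survives with controllers of fixed order, or without relaying.

\end{document}
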